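# Convergence of Lifelong Policy Gradient Learning of Factored Policies Without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factored policies let a lifelong learner store its experience in a dictionary shared by all tasks. Mendez, Wang, and Eaton analyzed one such learner, LPG-FTW, and concluded that its dictionary stabilizes, its objectives converge, and its iterates approach stationarity. Their proof relies on quasi-martingales, Donsker's theorem, and a sensitivity analysis of the lasso. We obtain the same guarantees from a short deterministic argument, whose only probabilistic input is the ergodic theorem. The idea is to compute the limit: the upper and lower limits of the surrogate objective are stationary values, and rescaling the dictionary shows that both equal the same explicit number.

## 1 Introduction

Lifelong policy gradient (PG) learners of the factored type represent each task's policy as a sparse combination of the columns of a shared dictionary. LPG-FTW [11] trains the coefficients of a new task, freezes them, and then updates the dictionary. Since old coefficients are never revised, the algorithm optimizes only a surrogate of its multi-task objective. The main theoretical result of [11], its Propositions 1–3, says that the discrepancy disappears in the limit.

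The usual proof of such a result shows that the surrogate value increases up to summable random errors. Summability calls for a rate in the uniform law of large numbers, and dependence among the data makes the errors harder to control.

We show that for LPG-FTW no errors need to be summed. Let $\alpha_t$ be the policy learned for task $t$, let $p_t$ be the policy gradient there, and let $m$ be the mean of $p_t^\top\alpha_t$. The sparsity penalty paid on task $t$ is *exactly* $p_t^\top\alpha_t$, so it averages to $m$. At the stationary points that the algorithm approaches, scale invariance forces the dictionary penalty to be $m/2$. The objective therefore has only one possible limit, $-3m/2$, and convergence of averages is enough to finish the proof.

## 2 Related work

Two families of convergence arguments are relevant here.

The first uses quasi-martingales. Mairal et al. [10] applied them to online dictionary learning, Ruvolo and Eaton [13] carried that analysis to lifelong learning, and Mendez et al. [11] adapted it to LPG-FTW. Mairal [9] and Razaviyayn et al. [12] treat general surrogates with independent data. Lyu et al. [8] and Lyu [7] allow Markovian data with quantitative mixing. From this literature we take the observation that a surrogate touching the objective certifies stationarity [10], in the cluster-point form of [12]. Like [12], we get differentiability from Danskin's argument [3].

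The second family averages over blocks of time on which the iterate barely moves, as in the ODE method [2, 6]. It needs little from the noise. To obtain convergence of the objective, however, it typically adds a Sard-type condition on the stationary values [2, 4], which is not among the assumptions of [11].

Our proof uses a single block average, in the spirit of the second family, and replaces the Sard condition by a calculation. Rescaling the two factors of a product to balance their penalties is a standard device [1, 5]. Our contribution is to combine it with the optimality condition of the PG step to determine the limit.

## 3 The lifelong learning problem

Task $t$ has a twice differentiable objective $\mathcal J_t$ on $\mathbb R^d$. The learner keeps a dictionary $L_t\in\mathbb R^{d\times k}$ and coefficients $s_t\in\mathbb R^k$, with regularization parameters $\lambda,\mu>0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|x\|_H^2=x^\top Hx$ even when this is negative.

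Each task is summarized by a triple $z_t=(\alpha_t,H_t,p_t)$, where $H_t=\frac12\nabla^2\mathcal J_t(\alpha_t)$ and $p_t=\nabla\mathcal J_t(\alpha_t)$. For $z=(\alpha,H,p)$, put
$$
q(L,s,z)=\|\alpha-Ls\|_H^2+p^\top(Ls-\alpha)-\mu\|s\|_1-\lambda\|L\|^2,\qquad f(L,z)=\max_s q(L,s,z).
$$

The first $k$ tasks initialize the dictionary, in a way that will not matter. For $t>k$, the updates analyzed in [11] are
$$
s_t\in\arg\max_s\big\{\mathcal J_t(L_{t-1}s)-\mu\|s\|_1\big\},\qquad \alpha_t=L_{t-1}s_t, \tag{1}
$$
$$
L_t=\arg\max_L\hat g_t(L),\qquad \hat g_t(L)=\frac1t\sum_{i=1}^t q(L,s_i,z_i). \tag{2}
$$

## 4 Theoretical guarantees

This section states the results, and Appendix A proves them in full. Let $P$ be the common law of the triples. Besides the surrogate $\hat g_t$, we consider the actual and expected objectives
$$
g_t(L)=\frac1t\sum_{i=1}^t f(L,z_i)\ \ge\ \hat g_t(L),\qquad g(L)=\mathbb E_{z\sim P}\,f(L,z).
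$$
(The display defining $g$ in [11] omits the term $-\lambda\|L\|^2$, but the proofs there include it.) The assumptions of [11] are as follows.

- **A.** The pairs $(H_t,p_t)$ are i.i.d. and compactly supported.
- **B.** The policies $\alpha_t$ form a stationary $\phi$-mixing sequence.
- **C.** $|\mathcal J_t(0)|\le B$ for all $t$.
- **D.** For every $L$ and every $z$ in the support of $P$, the function $q(L,\cdot,z)$ has a unique maximizer. The columns $L_\gamma$ indexed by its non-zero entries satisfy $L_\gamma^\top HL_\gamma\preceq-\kappa I$, for a fixed $\kappa>0$.

Our argument concerns a single run of the algorithm, and uses three properties of that run.

- **R1.** The sequences $s_t$, $H_t$, and $p_t$ are bounded, and $H_t\preceq0$.
- **R2.** The empirical distribution of $z_1,\dots,z_t$ converges weakly to $P$.
- **R3.** The condition in D holds for $z$ in the closure $Z$ of $\{z_t\}$, and for $L$ in some compact neighborhood $\mathcal L$ of the set of cluster points of $(L_t)$.

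These properties hold almost surely under A–D as they are used in [11]. Assumption D gives R3. It also gives $H\preceq0$, because a column $x$ with $\|x\|_H^2>0$ would make $q$ unbounded in $s$. Claim 1 of [11] treats returns as uniformly bounded above. Then C bounds $\mu\|s_t\|_1\le\mathcal J_t(\alpha_t)-\mathcal J_t(0)$, and A gives the rest of R1.

The proof of Proposition 2 of [11] applies A and B to the triples jointly, which makes $(z_t)$ stationary and ergodic. Birkhoff's ergodic theorem says that $\frac1t\sum_{i\le t}\varphi(z_i)\to\mathbb E_P\varphi$ almost surely for each integrable $\varphi$. Applying it to a countable convergence-determining family gives R2.

For completeness, Appendix B removes both of these conventions, the upper bound on returns and the joint reading of A and B. Thus **Propositions 1–3 below hold on every run satisfying R1–R3, and almost surely under A–D alone.**

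**Proposition 1.** *The sequence $L_t$ is bounded, and $L_t-L_{t-1}=O(1/t)$.*

*Proof sketch.* Equation 2 is a Newton step of size $1/t$, in which the penalty on $L$ acts as a contraction. ∎

The next lemma starts with Lemma 1 of [11] and adds the identity that drives our proof.

**Lemma 1.** *For $t>k$, the vector $s_t$ maximizes $q(L_{t-1},\cdot,z_t)$, and $\mu\|s_t\|_1=p_t^\top\alpha_t$.*

*Proof sketch.* Both statements are read off the first-order conditions for Equation 1. ∎

On a run satisfying R1–R3, write
$$
u_t=\hat g_t(L_t),\qquad m=\mathbb E_P[p^\top\alpha],
$$
and let $(L_*,u_*)$ be any cluster point of the bounded sequence $(L_t,u_t)$.

**Lemma 2.** *We have $g(L_*)=-m-\lambda\|L_*\|^2$. If $u_*$ equals $\limsup u_t$ or $\liminf u_t$, then also $g(L_*)\le u_*$.*

*Proof sketch.* Average Lemma 1 over a short block of tasks. ∎

**Lemma 3.** *If $g(L_*)\le u_*$, then $g(L_*)=u_*$, $\nabla g(L_*)=0$, and $\lambda\|L_*\|^2=m/2$.*

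*Proof sketch.* In the limit, the surrogate touches $g$ from below at $L_*$. So does its rescaling by $(L,s)\mapsto(cL,s/c)$. ∎

**Proposition 2.** *The sequences $\hat g_t(L_t)$, $g_t(L_t)$, and $g(L_t)$ converge to a common finite limit.*

**Proposition 3.** $\operatorname{dist}\big(L_t,\{L:\nabla g(L)=0\}\big)\to0$.

*Proof sketch.* By Lemmas 2 and 3, the upper and lower limits of $u_t$ both equal $-3m/2$. The lemmas then apply to every cluster point. ∎

Proposition 2 contains all four parts of the proposition with that number in [11]. Under R1–R3, the proof also shows that the common limit is $-3m/2$ and that $\|L_t\|^2\to m/(2\lambda)$.

### 4.1 Connections to the original proof

The proof in [11] invokes the quasi-martingale convergence theorem, the Donsker and Glivenko–Cantelli theorems for dependent data, and a lemma on positive series. It also establishes Lipschitz continuity of the lasso solution and of $\nabla g$ through an analysis of active sets. None of these steps is needed here.

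We also avoid two steps of [11] that would require further justification. One equates $g(L_t)$ with the conditional mean of $f(L_t,z_{t+1})$ given the past, which follows from independence but not from mixing. The other bounds $L_t$ by an induction whose bound may grow with $t$.

## Conclusion

The guarantees for LPG-FTW follow from an optimality condition, a block average, and a rescaling. The argument needs no mixing rate, uses Assumption D only near the cluster points, and identifies the limiting value.

It does depend on the form of the two penalties and on the relation $\alpha_t=L_{t-1}s_t$, so it does not replace the general surrogate theorems of [7, 9, 12]. As in [11], the updates are taken to be exact, and no rate of approach to stationarity is claimed.

## Broader Impact

This work changes the analysis of an existing algorithm and leaves its behavior unchanged. A shorter proof may make it easier to judge when the guarantees apply.

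## A Proofs of theoretical guarantees

Fix a run satisfying R1–R3.

**Proof of Proposition 1.** The function $\hat g_t$ is quadratic with Hessian $-A_t$, where
$$
A_t(U)=2\lambda U-\frac2t\sum_{i\le t}H_iUs_is_i^\top .
$$
By R1, this symmetric operator has spectrum in $[2\lambda,\Lambda]$, with $\Lambda$ independent of $t$. For $t\ge k+2$, the relations $\nabla\hat g_{t-1}(L_{t-1})=0$ and $\alpha_t=L_{t-1}s_t$ give $t\nabla\hat g_t(L_{t-1})=p_ts_t^\top-2\lambda L_{t-1}$. Hence
$$
L_t=L_{t-1}+\frac1tA_t^{-1}\big(p_ts_t^\top-2\lambda L_{t-1}\big). \tag{A.1}
$$
With $K=\sup_t\|p_ts_t^\top\|$, it follows that
$$
\|L_t\|\le\Big(1-\frac{2\lambda}{\Lambda t}\Big)\|L_{t-1}\|+\frac{K}{2\lambda t}\le\max\Big\{\|L_{t-1}\|,\frac{K\Lambda}{4\lambda^2}\Big\}.
$$
So $L_t$ is bounded, and Equation A.1 gives $L_t-L_{t-1}=O(1/t)$. ∎

Consequently $\alpha_t$ is bounded, $Z$ is compact, $P(Z)=1$, and $L_t\in\mathcal L$ for all large $t$.

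**Claim 1.** *On $\mathcal L\times Z$, the function $f$ is continuous, and Lipschitz in $L$ uniformly in $z$. The function $g$ is differentiable in the interior of $\mathcal L$.*

*Proof.* The non-zero entries of the maximizer $s$ of $q(L,\cdot,z)$ solve
$$
2L_\gamma^\top HL_\gamma s_\gamma=L_\gamma^\top(2H\alpha-p)+\mu\operatorname{sign}(s_\gamma),
$$
so $s$ is uniformly bounded by R3. A limit of maximizers is a maximizer, so uniqueness makes $s$, and hence $f$, continuous in $(L,z)$. If $s'$ is the maximizer at $(L',z)$, then
$$
q(L',s,z)-q(L,s,z)\le f(L',z)-f(L,z)\le q(L',s',z)-q(L,s',z).
$$
Since $\nabla_Lq$ is a polynomial, this gives both the Lipschitz bound and $\nabla_Lf(L,z)=\nabla_Lq(L,s,z)$. Dominated convergence then shows that $g$ is differentiable. ∎

**Proof of Lemma 1.** The first-order conditions for Equation 1 say that $L_{t-1}^\top p_t$ is a subgradient of $\mu\|\cdot\|_1$ at $s_t$. That is,
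$$
\|L_{t-1}^\top p_t\|_\infty\le\mu,\qquad p_t^\top L_{t-1}s_t=\mu\|s_t\|_1. \tag{A.2}
$$
The second relation is the claimed identity. The part of $q(L_{t-1},s,z_t)$ that depends on $s$ is
$$
\|\alpha_t-L_{t-1}s\|_{H_t}^2+\big(p_t^\top L_{t-1}s-\mu\|s\|_1\big).
$$
Both summands are non-positive, and both vanish at $s=s_t$. ∎

By R2, Claim 1, and Lemma 1,
$$
g_t(L)\to g(L)\quad\text{for each }L\in\mathcal L,\qquad\qquad\frac1t\sum_{i\le t}\mu\|s_i\|_1\to m. \tag{A.3}
$$
Subtracting partial sums shows that the averages over $t<i\le t'$ have the same limits, whenever $t\to\infty$ and $t'/t$ tends to a number greater than $1$.

In the next two proofs, $r\to\infty$ along a subsequence on which $(L_r,u_r)\to(L_*,u_*)$.

**Proof of Lemma 2.** Fix $h$ with $0<|h|<\frac12$. Put $n=\lfloor(1+h)r\rfloor$, $t=\min(r,n)$, and $t'=\max(r,n)$. By Proposition 1, for large $r$ the dictionaries $L_t,\dots,L_{t'}$ all lie within $O(|h|)$ of $L_*$. Here and below, the implied constants do not depend on $h$ or $r$.

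For $t<i\le t'$, consider $q(L,s_i,z_i)$, $f(L,z_i)$, and $-\mu\|s_i\|_1-\lambda\|L\|^2$ as functions of $L\in\mathcal L$. They are uniformly Lipschitz, and by Lemma 1 and $\alpha_i=L_{i-1}s_i$ they agree at $L_{i-1}$. Therefore the three numbers
$$
q(L_t,s_i,z_i),\qquad f(L_*,z_i),\qquad-\mu\|s_i\|_1-\lambda\|L_*\|^2
$$
differ by $O(|h|)$. Average each over $t<i\le t'$. By Equation A.3, the second average tends to $g(L_*)$ and the third to $-m-\lambda\|L_*\|^2$. Letting $h\to0$ proves the first assertion.

Since $L_{t'}$ maximizes $\hat g_{t'}$, the first average is
$$
\frac{t'\hat g_{t'}(L_t)-tu_t}{t'-t}\le\frac{t'u_{t'}-tu_t}{t'-t}=u_r+\frac{n}{n-r}\,(u_n-u_r),
$$
and $n/(n-r)\to(1+h)/h$. If $u_*$ is the upper limit of the surrogate values, choose $h>0$. If it is the lower limit, choose $h<0$. In either case the last term has non-positive upper limit. Hence $g(L_*)\le u_*+O(|h|)$, and we let $h\to0$. ∎

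**Proof of Lemma 3.** The quadratic $\hat g_r$ has its maximum $u_r$ at $L_r$, so for $L\in\mathcal L$,
$$
g_r(L)\ge\hat g_r(L)\ge u_r-\tfrac\Lambda2\|L-L_r\|^2. \tag{A.4}
$$
In the limit, $g(L)\ge u_*-\frac\Lambda2\|L-L_*\|^2$. Since $g(L_*)\le u_*$, the two sides agree at $L_*$, and so do their gradients. Thus $g(L_*)=u_*$ and $\nabla g(L_*)=0$. Equation A.4 and $\hat g_r\le u_r$ also give $\hat g_r(L_*)\to u_*$.

Now take $c$ near $1$. Replacing $(L_*,s_i)$ by $(cL_*,s_i/c)$ changes only the two penalties in $q$, so
$$
g_r(cL_*)\ge\hat g_r(L_*)+\Big(1-\frac1c\Big)\frac1r\sum_{i\le r}\mu\|s_i\|_1-(c^2-1)\lambda\|L_*\|^2 .
$$
By Equation A.3,
$$
g(cL_*)\ge g(L_*)+\Big(1-\frac1c\Big)m-(c^2-1)\lambda\|L_*\|^2 .
$$
Equality holds at $c=1$, so the derivatives in $c$ agree there. This gives $0=m-2\lambda\|L_*\|^2$. ∎

**Proof of Propositions 2 and 3.** Let $u_*$ be $\limsup u_t$ or $\liminf u_t$. Since $L_t$ is bounded, $u_*$ belongs to a cluster point $(L_*,u_*)$. Lemmas 2 and 3 give
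$$
u_*=g(L_*)=-m-\lambda\|L_*\|^2=-\tfrac32m .
$$
Hence $u_t\to-\frac32m$. The same lemmas now apply to every cluster point $L_*$ of $(L_t)$, so each is stationary and has $g(L_*)=-\frac32m$. As $L_t$ is bounded, Proposition 3 follows.

Whenever $L_r\to L_*$ along a subsequence, Claim 1 and Equation A.3 show that $g(L_r)$ and $g_r(L_r)$ both tend to $g(L_*)=-\frac32m$. Every subsequence contains such a subsequence, which proves Proposition 2. ∎

## B The assumptions read word for word

This appendix is unnecessary if one accepts the two conventions of [11] recalled in Section 4. Here we assume only A–D and the common law $P$ that the definition of $g$ presupposes.

As before, D gives $H\preceq0$, which is all that Lemma 1 requires. With $v=p-2H\alpha$,
$$
q(L,s,z)-q(L,0,z)=\|Ls\|_H^2+v^\top Ls-\mu\|s\|_1 .
$$
So the maximizer is $0$ exactly when $\|L^\top v\|_\infty\le\mu$.

**Two or more columns.** In this case, requiring D for *every* $L$ is degenerate, which is why we localized it in R3. Suppose $v\ne0$, and let all columns of $L$ equal a vector $x$ with $x^\top v>\mu$. The maximizer $s$ is non-zero. Yet $(\sum_js_j)e_1$ and $(\sum_js_j)e_2$ do at least as well, so uniqueness forces both to equal $s$, which is impossible. Hence $v=0$ on the support of $P$. Lemma 1 then gives $s_t=0$ and $\alpha_t=0$ for $t>k$. These triples are i.i.d., and R1–R3 hold almost surely.

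**One column: boundedness.** By D, $|v^\top x|>\mu$ implies $\|x\|_H^2\le-\kappa$. Rescaling $x$ gives
$$
\kappa\,(v^\top x)^2\le-\mu^2\|x\|_H^2\qquad\text{for all }x .
$$
Taking $x=v$ bounds $v$, and therefore $H\alpha$. The inequality also gives $\|x\|_H^2+v^\top x\le\mu^2/(4\kappa)$, so $\hat g_t(L_t)\ge\hat g_t(0)$ implies $\lambda\|L_t\|^2\le\mu^2/(4\kappa)$ for $t\ge2$. By Lemma 1 and D,
$$
\kappa s_t^2\le-\|\alpha_t\|_{H_t}^2\le\|H_t\alpha_t\|\,\|L_{t-1}\|\,|s_t| .
$$
Thus $s_t$ and $\alpha_t$ have non-random bounds for $t\ge3$. Property R1 and Proposition 1 follow. Moreover, $P$ has compact support, and Claim 1 applies to this support with any closed ball as $\mathcal L$.

**One column: convergence.** If $\alpha_1=0$ almost surely, the triples are i.i.d. and R1–R3 hold. Otherwise, fix $a\ne0$ in the support of $\alpha_1$, and let $N(x)$ be the maximum of $|p^\top x|$ over the support of $p_1$.

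Apply the ergodic theorem to $(p_i)$ and $(\alpha_i)$ separately. Almost surely, for every $h>0$, each sequence visits any given open set meeting its support during $r<i\le(1+h)r$, for all large $r$. Let $L_r\to L_*$ along a subsequence, so that $L_{i-1}=L_*+O(h)$ on these blocks.

Equation A.2 gives $|p_i^\top L_{i-1}|\le\mu$, and hence $N(L_*)\le\mu$. When $\alpha_i\ne0$, equality holds and $L_{i-1}$ is parallel to $\alpha_i$. The visits near $a$ therefore show that $N(L_*)\ge\mu$ and that $L_*$ is parallel to $a$. So $L_*=\pm l$, where $l=\mu a/N(a)$ is non-random. Since its steps tend to zero, $L_t$ converges to one of these two points.

The functions $g_t$ and $g$ are even. By Lemma 1 and the Lipschitz bounds, each of $u_t$, $g_t(L_t)$, and $g_t(l)$ equals
$$
-\frac1t\sum_{i\le t}\mu|s_i|-\lambda\|l\|^2+o(1).
$$
For large $i$ we have $|s_i|=\|\alpha_i\|/\|L_{i-1}\|$. By B, all three sequences therefore tend almost surely to the non-random number $u_*=-\mu\,\mathbb E\|\alpha_1\|/\|l\|-\lambda\|l\|^2$.

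Equation A.4 and evenness give $\liminf g_t(L)\ge u_*-C\|L-l\|^2$ almost surely, where $C$ is non-random by the bounds above. For fixed $L$, the variables $g_t(L)$ are uniformly bounded and have mean $g(L)$. Bounded convergence and Fatou's lemma yield
$$
g(l)=u_*,\qquad g(L)\ge u_*-C\|L-l\|^2 .
$$
Hence $g(L_t)\to u_*$ and $\nabla g(\pm l)=0$, which proves Propositions 2 and 3. ∎
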